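# Minimax rates of higher-order line search and the Fibonacci-type bound

Claude

*Autonomous unpublished manuscript*

A line search of order $k+1$ locates the point where the $k$th derivative of a function changes sign, using values of the function only. The case $k=1$ is that of the Golden-Section algorithm. We study the worst-case rate of deterministic algorithms with exact evaluations, over all $C^k$ functions with a single such sign change. A classical recurrence of Fibonacci type bounds this rate, and the bound is known to be attained for even $k$ and for $k=1,3$. We prove that it is attained for no other $k$. The obstruction is arithmetic. We also prove that the bound is asymptotically exact, including its constant term: for odd $k$, the optimal number of evaluations per halving of the uncertainty interval is $k/2+1+O(k^{-1/200})$. The exact rate for an individual odd $k\geqslant5$ is not determined.

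*Keywords:* divided differences; Fibonacci; Golden Section; $k$-modal search; line search; trinomials.

## 1. Introduction

Kiefer (1957) classified search problems by their order. Finding a root is of first order, finding an extremum is of second order, and finding the sign change of $f^{(k)}$ is of order $k+1$. At second order, the best worst-case rate is the Golden Section (Kiefer, 1953). Pronzato *et al.* (2001) showed how delicate this rate is: a symmetric algorithm is governed by the continued fraction of its first test point, and almost every such point gives sub-exponential convergence. This paper shows that the arithmetic of inherited test points also decides which higher orders have an analogue of the Golden Section.

The higher orders were studied by Booth (1967, 1969) and Wallace (1984), who treated a number of individual cases through a restricted subadditive inequality. For the version on a grid, Mathur & Reingold (1996) used a generalized Kraft inequality. They gave optimal algorithms for even $k$ and for $k=3$, and near-optimal ones for odd $k\geqslant5$. For $k=2p-1$, the subadditive inequality says that the reduction rate per evaluation is at least the root $\theta\in(0,1)$ of
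$$\theta^p+\theta^{p+1}=1.$$
This corresponds to $k/2+1-O(1/k)$ evaluations per halving, whereas the algorithm for the next even $k$ uses $k/2+3/2$. Two questions arise: for which $k$ is $\theta$ the true rate, and what is the true constant term? We know of no earlier answer to either question for general odd $k$.

We answer both, for deterministic algorithms with exact evaluations. Among odd $k$, the rate $\theta$ is attained only for $k=1$ and $k=3$, where $1/\theta$ is the golden ratio and the plastic number respectively (Theorem 1). On the other hand, $k/2+1+o(1)$ evaluations per halving suffice as $k\to\infty$ (Theorem 2). The algorithm that proves this needs very large $k$ and is not meant for practical use.

Section 2 reduces the problem to a game and recalls the known results, with short proofs. Section 3 renormalizes a hypothetical algorithm of rate $\theta$, and Section 4 derives the obstruction. The new algorithm is constructed in Section 5, and its rate is computed in Section 6.

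## 2. Search based on divided differences

### 2.1 *Line search of order $k+1$*

Let $k\geqslant1$ and $M=k+2$. We consider functions $f\in C^k[0,1]$ such that $f^{(k)}<0$ on $[0,x^*)$ and $f^{(k)}>0$ on $(x^*,1]$, for some $x^*\in[0,1]$. A deterministic algorithm evaluates $f$ at $n$ adaptively chosen points and returns an interval containing $x^*$. Let $L_k(n)$ be the minimax length of this interval.

Restarting gives $L_k(n+n')\leqslant L_k(n)L_k(n')$. We may therefore define the optimal rate and the optimal number of evaluations per halving by
$$R_k=\lim_{n\to\infty}L_k(n)^{1/n},\qquad \mathcal E_k=\frac1{\log_2(1/R_k)}.$$

Consider the following game. A player inserts distinct points in an open *window* $W$, initially $(0,1)$. Whenever $W$ contains $M-1$ points, an adversary either moves its left end to the first of them (L) or moves its right end to the last (R).

LEMMA 1 $L_k(n)$ is the minimax length of the window after $n$ insertions and the ensuing deletions.

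*Proof.* The divided difference of $f$ at $x_1<\dots<x_{k+1}$ equals $f^{(k)}(z)/k!$ for some $z\in(x_1,x_{k+1})$. Its sign shows that $x^*>x_1$ or that $x^*<x_{k+1}$. Thus every strategy gives an algorithm.

Conversely, fix an algorithm. Say that $f$ has *plateau* $J$, a closed interval or a point, if $f^{(k)}$ is negative to the left of $J$, zero on $J$ and positive to its right. Suppose that at most $k$ evaluated points lie in $J$. Then the plateau can be reduced to any $J'\subset J$ without changing any value already given. Indeed, take $g$ with plateau $J'$. Subtract a polynomial of degree less than $k$ so that $g$ vanishes at the evaluated points in $J$. Add smooth bumps supported away from $J$ so that it vanishes at the others. Then add a small positive multiple of $g$ to $f$.

The player simulates the algorithm on a function whose plateau is slightly smaller than $W$ and contains all the points in $W$. New queries in the plateau are inserted in the game, and other queries are merely answered. If an insertion causes a deletion, the plateau is reduced before that query is answered. At the end, $x^*$ can be any point of the plateau, whose length is arbitrarily close to $|W|$. □

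### 2.2 *The Fibonacci-type bound and the classical algorithms*

A *configuration* $x_0<\dots<x_M$ consists of the ends of the window and its $M-1$ points. A *round* is a deletion followed by an insertion. Let $\Lambda(n)$ be the supremum of the lengths of configurations that the player can reduce to length at most one in $n$ rounds. Then $1/L_k(n+k)\leqslant\Lambda(n)\leqslant2^n$.

The adversary can preserve any block of $j$ consecutive gaps for $M-j$ rounds, because the block gains at most one gap per round. Hence, in a configuration that can be reduced in $n\geqslant M$ rounds,
$$x_{i+j}-x_i\leqslant\Lambda(n-M+j).\tag{1}$$
Cutting the configuration into two blocks gives $\Lambda(n)\leqslant\Lambda(n-\lfloor M/2\rfloor)+\Lambda(n-\lceil M/2\rceil)$. This yields the classical bound
$$R_k\geqslant\theta_k,\qquad\text{where }\ \theta_k^{\lfloor M/2\rfloor}+\theta_k^{\lceil M/2\rceil}=1,\quad 0<\theta_k<1.\tag{2}$$

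For $M=2p$ the bound is attained by a symmetric algorithm. Start with equal gaps, and after each deletion bisect one gap so that, after $i$ rounds, there are $2i$ short gaps with $p-i$ long gaps on each side. The length is halved in $p$ rounds, so $\mathcal E_k=k/2+1$. Carrying one spare point gives $\mathcal E_k\leqslant k/2+3/2$ for odd $k$.

For $k=1$ the bound is attained by the Golden Section. For $k=3$ we have $\theta^2+\theta^3=1$ and $1-\theta=\theta^5$. Use the points $\theta^4,\theta^3,\theta^2,\theta$ in $[0,1]$. After (R), retain $[0,\theta]$ and add $\theta^5$. After (L), retain $[1-\theta,1]$ and add $1-\theta^4$. In both cases the pattern is reproduced at scale $\theta$.

## 3. Renormalization

In this section and the next, $M=2p+1$ and $\theta=\theta_k$. Suppose that $R_k=\theta$, so that $\Lambda(n)^{1/n}\to1/\theta$.

For every $\eta>0$, the sequence $\Lambda(n)\theta^n(1+\eta)^n$ tends to infinity. At each of its record times $n$,
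$$\Lambda(n-j)\leqslant(1+\eta)^j\theta^j\Lambda(n),\qquad0\leqslant j\leqslant n.$$
For such an $n$, take a reducible configuration of length at least $(1-\eta)\Lambda(n)$, together with its strategy, and renormalize it to $[0,1]$. Let $\eta\to0$ and $n\to\infty$. Along a diagonal subsequence, we obtain a limiting configuration $x^w_0\leqslant\dots\leqslant x^w_M$ for every finite word $w$ in L and R. The initial length is one, and (1) gives
$$x^w_{i+j}-x^w_i\leqslant\theta^{|w|+M-j}.\tag{3}$$
A point of $x^w$ lying strictly inside a later window is still a point of the later configuration.

Call $w$ *tight* if $x^w_M-x^w_0=\theta^{|w|}$. The empty word is tight.

LEMMA 2 Let $w$ be tight, and renormalize its window to $[0,1]$.

(i) The points of the configuration in $(\theta^{p+2},1-\theta^{p+2})$ are exactly $x_p=\theta^{p+1}$ and $x_{p+1}=\theta^p$.

(ii) The words $w\mathrm R^p$, $w\mathrm R^{p+1}$, $w\mathrm L^p$ and $w\mathrm L^{p+1}$ are tight.

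*Proof.* By (3), $1-\theta^i\leqslant x_i\leqslant\theta^{M-i}$. The two bounds coincide for $i=p,p+1$, and the cases $i=p-1,p+2$ complete (i). The window after $w\mathrm R^p$ contains $[0,x_{p+1}]$, which already has the greatest length allowed by (3). The other three words are treated in the same way. □

## 4. Relation with trinomials

We use two facts about polynomials over $\mathbb Q$.

- The polynomial $x^n-x-1$ is irreducible (Selmer, 1956). Taking reciprocals, so is $x^{p+1}+x^p-1$.
- A trinomial $x^n\pm x^j\pm1$, with $n>j\geqslant1$, is either irreducible or the product of an irreducible polynomial and $x^{2d}\pm x^d+1$, where $d=\gcd(n,j)$ (Ljunggren, 1960; Tverberg, 1960).

Aarts *et al.* (2001) used these facts in a similar way to characterize the golden and plastic numbers.

THEOREM 1 Let $k\geqslant1$. Then $R_k=\theta_k$ if and only if $k$ is even or $k\in\{1,3\}$. For every odd $k\geqslant5$, $R_k>\theta_k$.

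*Proof.* By Section 2.2, it is enough to exclude $R_k=\theta$ when $p\geqslant3$.

By Lemma 2(ii), $\mathrm R^n$ is tight for every $n\geqslant p(p-1)$. By (i), its configuration contains $\theta^{n+p}$. Take $w=\mathrm R^{p^2}$ and renormalize. Its configuration then contains $\theta,\theta^2,\dots,\theta^p$.

Now apply (i) to $w\mathrm L^p$ and $w\mathrm L^{p+1}$, measuring distances from the right end. The intervals
$$(\theta^{2p+2},\ \theta^p-\theta^{2p+2})\quad\text{and}\quad(\theta^{2p+3},\ \theta^{p+1}-\theta^{2p+3})$$
overlap, since $\theta^{p+1}+\theta^{p+2}<1$. Hence the only distances that can occur in $(\theta^{2p+3},\theta^p-\theta^{2p+2})$ are $\theta^{2p}$, $\theta^{2p+1}$ and $\theta^{2p+2}$.

Let $j\geqslant1$ be least such that $1-\theta^j>\theta^{2p+3}$. Using $1=\theta^p(1+\theta)$, we find
$$1-\theta^j\leqslant1-\theta+\theta^{2p+4}=\theta^{2p}(1+\theta-\theta^2-\theta^3+\theta^4)<\theta^{2p}(1+\theta-\theta^2)=\theta^p-\theta^{2p+2}.$$
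In particular $j\leqslant p$, so the point $\theta^j$ is present. Therefore $\theta$ is a root of
$$x^n+x^j-1\qquad\text{for some }n\in\{2p,2p+1,2p+2\}.$$

Since $n>p+1$, this trinomial is reducible, and so it equals $(x^{2d}\pm x^d+1)(x^{p+1}+x^p-1)$. The second factor must be a polynomial in $x^d$. Thus $d=1$ and $n=p+3$, which forces $p=3$. But $(x^2+x+1)(x^4+x^3-1)$ has a coefficient equal to 2, and
$$(x^2-x+1)(x^4+x^3-1)=x^6+x^3-x^2+x-1.$$
Neither has the required form. □

## 5. An algorithm for high orders

### 5.1 *Slack*

Put $P=M/\ln4$. At *step* $t$, the $t$th point is inserted in a window $W=W_t$ of length $\ell=\ell_t$, which contains at most $M-2$ points. *Time* is measured by $\tau=\log_2(1/\ell)$. We let each deletion take place continuously, so that the window is defined at all times.

Write $N(I)$ and $\mathrm{out}(I)$ for the numbers of inserted points inside and outside a set $I$. For an open interval $I$, define
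$$T(I)=P\ln(1/|I|),\qquad G(I)=T(I)-\mathrm{out}(I).$$
We call $G(I)$ the *slack* of $I$. We have
$$t\leqslant\tfrac12M\tau_t-G(W_t)+M,\tag{4}$$
so the aim is to keep the slack from falling.

An insertion lowers the slack of every interval that does not contain it. The only close conflict is between the two halves of the window, where rounding causes a loss unless the points near the middle form a suitable lattice. The algorithm therefore predicts where the middle will be at the critical times. It confines the other points to a thin set, so that they seldom spoil a later lattice. The occasional spoiled lattice is paid for by small transfers of slack between the two halves.

Let $\delta=10^{-3}$, let $\varepsilon>0$ be a sufficiently small absolute constant, and let $P$ be sufficiently large. Constants $C$ and $O(\cdot)$ do not depend on $\varepsilon$, while $c>0$ may. Set
$$r_0=P^{-0.45},\qquad r_1=P^{-0.05},\qquad\mu=P^{-0.01},\qquad K=\lceil10\log_2P\rceil.$$
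Choose powers of two $s\in[P^{-0.2}/2,P^{-0.2}]$ and $q\in[\mu/2000,\mu/1000]$.

### 5.2 *Frames, regions and levels*

**Frames.** One end of the window is called *far* and the other *near*. Initially the right end is far, and the *phase* is $\varphi=0$.

At each checkpoint $\tau=0.2,0.3,\dots$, the far end becomes the end that moved less during the last $0.1$ units of time, with no change in case of a tie. A change is a *turn*. At a turn, $2^{-\varphi}$ is reset to the distance between the new far end at time $\tau$ and the old far end at time $\tau-0.2$. Thus $\tau-0.2\leqslant\varphi\leqslant\tau$.

An *epoch* starts at time zero, at each turn, and at the times $\varphi+3/2,\varphi+5/2,\dots$ before the next turn. These successive epochs have *frames* $F$ of lengths $2^{-\varphi-1},2^{-\varphi-2},\dots$. The frame is the subinterval of that length at the far end of the window when the epoch starts. Put
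$$u=\log_2(|F|/\ell)\in[-1,\tfrac12),$$
and let $v|F|$ be the distance travelled by the far end since the epoch started. A turn found while $|u|\leqslant2P^{-0.2}$ takes effect only when $u=2P^{-0.2}$.

**Regions.** In coordinates where $F=[0,1]$, define the following sets.

- The *fine zone* is $|z-\frac12|\leqslant r_1$.
- The *moats* are the $r_1$-neighbourhoods of the multiples of $q$ other than $\frac12$.
- The *patches* are the parts of the intervals $s[j+\frac13,j+\frac13+\mu]$, $j\in\mathbb Z$, outside the fine zone and the moats.

Points will be inserted only in the fine zone and in patches. A point inserted in a patch is *young* while the window is longer than $\mu/60$ times the window in which it was inserted. An epoch is *calm* if its fine zone initially contains no young point.

The *core* $Z$ is a union of two adjacent dyadic intervals of the real line, of equal length in $[2r_0|F|,4r_0|F|)$, that contains the $r_0|F|$-neighbourhood of the centre of $F$. It is *reserved* at the start of the epoch if the epoch is calm, $Z$ contains no point, and the previous epoch lasted at least $0.1$. Otherwise we put $Z=\emptyset$.

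An epoch is *clean* if its core is reserved and the points of the closed frame within $3P^{-0.8}|F|$ of its far end are at least $1.9|F|/P$ apart. In statements about spacing, $0$ and $1$ count as points.

**Transfers.** Each new point will be at distance at least $\ell/(4P^2)$ from all earlier ones. Hence, at the start of an epoch, at most one point of the closed window dates from a window at least $P^3$ times longer. Call it the *old point*.

An epoch *selects* the near half of its frame if it ends with a turn, and the far half otherwise. Let $m=\lceil\log_2(1/\mu s)\rceil$. Read as left or right, the selections of epochs $g,\dots,g+m-1$ specify a dyadic interval of length $2^{-m}$ in the coordinates of $F_g$. Epoch $g$ is *bad* if this interval comes within $100\mu s$ of one of its patches or of its old point, or within $100r_1$ of $\frac12$. A proportion $O(\mu)$ of the $2^m$ possible words is bad.

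Let $\pi_g$ be the proportion of bad words among those consistent with the selections made so far, and let $S=2K\log^3P$. The *transfer* $\beta$ of epoch $g$ is the change in $S(\pi_{g-m+1}+\dots+\pi_g)$ that selecting the far half would cause. Selecting the near half causes the change $-\beta$. Clearly $|\beta|\leqslant mS$.

**Levels.** Define the reserve
$$\omega(I)=\varepsilon P\,\mathrm{dist}\big(\log_2(1/|I|)-\varphi,\mathbb Z\big)^2.$$
The triangle inequality gives, for any two intervals,
$$\tfrac65\omega(I)\leqslant\tfrac32\omega(I')+6\varepsilon P\log_2^2(2|I|/|I'|).\tag{5}$$
The *level* at a step is
$$\sigma=\min\Big\{\min_{H\subset W,\ |H|\geqslant0.9\ell}\big(G(H)-\omega(H)\big),\ \ \min_{H\subset W}G(H)+\frac P{100}\Big\}.\tag{6}$$
The minima are attained, by lower semicontinuity.

There is one exception to (6). Steps with $|u|\leqslant P^{-0.2}$ are called *open*, and the first of them in an epoch is its *opening*. At open steps with $v\leqslant P^{-0.8}$, the level is *frozen* at its value at the opening.

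### 5.3 *Admissible points*

We describe the case where the far end is on the right. Let $b^*$ be the far end of the window at the opening if $v\leqslant P^{-0.8}$ at that step, and the far end of $F$ otherwise. With the level at the opening, put
$$\xi(z)=T((z,b^*))-\tfrac65\omega((z,b^*))-\sigma-\beta.$$
The *lattice* consists of the $z\in Z$ with $\xi(z)\in\mathbb Z$ that are at least $|F|/P$ from the boundary of $Z$. Its density is $\xi'=(1+O(r_0))2P/|F|$.

Let $\rho=2P/\ell$. A *cell* is a dyadic interval of length in $(\ell/2P^2,\ell/P^2]$. There are two kinds of *admissible* point.

(i) At open steps, unused lattice points in $W$ are admissible.

(ii) An *ordinary* admissible point is the midpoint $z\notin Z$ of a cell in $W$, lying in the fine zone or in a patch, such that
$$N(Q\setminus Z)<\kappa\rho|Q\setminus Z|$$
for every dyadic $Q$ containing the cell with $|Q|\leqslant\ell$. Here $\kappa=60/\mu$ if $z$ is in a patch and $|Q|<10s\ell$, and $\kappa=1$ otherwise.

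In (ii) the cell itself must be empty, which gives the spacing announced above.

LEMMA 3 For an interval $J\subset W$, put $D_J=\log^2P$ if the epoch is calm and $J$ lies within $r_1|F|/2$ of the centre of $F$. Otherwise put $D_J=P^{0.81}$ if $J$ meets no moat, and $D_J=P^{0.96}$ if it does. Then
$$N(J\setminus Z)\leqslant\rho|J\setminus Z|+O(D_J).$$
If $J$ contains no ordinary admissible point, then also $N(J\setminus Z)\geqslant\rho|J\setminus Z|-O(D_J)$.

*Proof.* Put $X(Q)=N(Q\setminus Z)-\rho|Q\setminus Z|$. Call a dyadic $Q$ with $|Q|\leqslant\ell$ *regular* if $|Q|\geqslant600s\ell/\mu$ or if $Q$ contains no young point. We show by induction that regular intervals satisfy $X(Q)\leqslant1$, except less than $0.1$ units of time after a reservation, when $X(Q)\leqslant2\log_2P$.

Growth of $\rho$ decreases $X$. When an epoch ends, either its core is empty or $u\geqslant2P^{-0.2}$. In the latter case $\rho$ exceeds the lattice density by a factor of at least $1+P^{-0.2}$. Returning the core to the count therefore does not increase $X(Q)$ if $Q$ contains a half of the core, and it leaves $X(Q)\leqslant1$ if $Q$ lies inside a half.

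Consider the last time at which $Q$ received an ordinary point or met a core being reserved. If there is no such time, $Q$ is empty. There are three other cases.

- If $Q$ received a point with $\kappa=1$, then $X(Q)\leqslant1$ from then on.
- If it received a point with $\kappa=60/\mu$, regularity implies that this point is no longer young. So $\rho$ has grown by a factor of at least $\kappa$, and again $X(Q)\leqslant1$.
- At a reservation, $Q\setminus Z$ is a union of at most $2\log_2P$ maximal dyadic intervals. The short ones lie near $Z$, so calmness makes all of them regular, and each has $X\leqslant1$. Unless $Q\subset Z$, we have $\rho|Q\setminus Z|\geqslant P^{1/2}$, so the excess disappears within time $0.1$.

This proves the claim.

Split $J$ into $O(\log P)$ maximal dyadic intervals and at most two partial cells. The irregular pieces lie within $O(s\ell/\mu)$ of the ends of $J$. They can be covered by $O(1)$ regular intervals of length $O(s\ell/\mu)$, which hold $O(P^{0.81})$ points. In the first case of the lemma there are no irregular pieces. The upper bound follows.

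For the lower bound, call $Q$ *full* if $X(Q)\geqslant0$. Every cell of $J$ in the fine zone lies in a full interval. The same holds for every dyadic $Q_0\subset J$ of length in $[10s\ell,20s\ell)$ that avoids the fine zone and the moats. Indeed, the cells in its patches cover a fraction at least $\mu/60$ of $Q_0$. Either one of them is excluded by a full $Q\supset Q_0$, or all are excluded with $\kappa=60/\mu$, and then $Q_0$ itself is full.

Thus disjoint maximal full intervals cover $J$, apart from a set of measure $O(D_J/\rho)$. At most two of them extend beyond $J$. Apply the upper-bound argument to the protruding parts, whose short pieces lie near the ends of $J$. □

### 5.4 *The selection rule*

Define the allowance $e=e^0+\varepsilon Pv\,\mathbf 1\{v>P^{-0.8}\}$. Here $e^0$ is the first applicable value among
$$P^{0.97}\ \ (u<-\tfrac12),\qquad P^{0.85}\ \ (\text{epoch not calm}),\qquad\log^3P\ \ (\text{epoch not clean}),\qquad P^{-0.1}.$$

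For $I\subset W$, put $\alpha=|I|/\ell$. Let $\lambda^+\ell$ and $\lambda^-\ell$ be the distances from $I$ to the far and near ends of $W$. Write $[\lambda]=\lambda\mathbf 1\{\lambda>P^{-0.9}\}$. Define
$$\begin{aligned}
\Theta^+(I)&=\sigma+\beta-e+1.1\,\omega(I)+\tfrac P{100}\big([\lambda^+]+\delta^2\mathbf 1\{|\alpha-\tfrac12|>\delta\}\big),\\
\Theta^-(I)&=\sigma-\beta-e+0.1\,\omega(W)+\tfrac P{100}\big([\lambda^-]+(\alpha-\tfrac12)^2\big),
\end{aligned}$$
and $\Theta=\min(\Theta^+,\Theta^-)$.

Call $I$ *protected* if $G(I)<\Theta(I)+1$. The rule is to **insert an admissible point that lies in every protected interval**.

Under this rule, a slack that is lowered remains at least the current threshold. Consequently, at every step and for all $H\subset W$,
$$G(H)\geqslant\sigma-\frac P{100},\qquad\text{and}\qquad G(H)\geqslant\sigma+\omega(H)\quad\text{if }|H|\geqslant0.95\ell.\tag{7}$$
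For an unfrozen level this follows from (6). For a frozen level it holds at the opening and persists, because $\Theta\geqslant\sigma-C\varepsilon P$ always, and $\Theta\geqslant\sigma+\delta^2P/200$ when $\alpha\geqslant0.9$.

LEMMA 4 At every step, some admissible point lies in all the protected intervals.

*Proof.* Admissible points exist, since otherwise Lemma 3 would give $N(W)\geqslant2P-O(P^{0.96})>M$. Suppose that each of them is missed by a protected interval. From a finite family of such intervals, choose $I_1=(a,y)$ with least right end and $I_2=(x,b)$ with greatest left end. Then $a\leqslant x$, $y\leqslant b$, and no admissible $z$ satisfies $x<z<y$. Taking the far end on the right, we shall contradict
$$G(I_1)<\Theta^-(I_1)+1,\qquad G(I_2)<\Theta^+(I_2)+1.\tag{8}$$

Put $H=(a,b)$, $h=|H|/\ell$, $\alpha_i=|I_i|/\ell$ and $\lambda=1-h=\lambda^-(I_1)+\lambda^+(I_2)$. If $x<y$, let $J=(x,y)$ and $\nu=N(J)$. Otherwise let $J=[y,x]$ and $\nu=-N(J)$. Counting points gives
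$$\mathrm{out}(I_1)+\mathrm{out}(I_2)=\mathrm{out}(H)+(t-1)-\nu.\tag{9}$$
Since $t-1=\mathrm{out}(W)+N(W)$ and $N(W)\leqslant M-2$, it follows that
$$G(I_1)+G(I_2)\geqslant G(H)+G(W)+2+P\Phi+\nu-\rho(y-x),\tag{10}$$
where
$$\Phi=(\ln h-2h+2)+\psi(2\alpha_1)+\psi(2\alpha_2),\qquad\psi(z)=z-1-\ln z.$$
We have $\psi(2\alpha_i)\geqslant(\alpha_i-\frac12)^2$. For $h\geqslant\frac12$, concavity gives $\ln h-2h+2\geqslant0.6\lambda$. For $h<\frac12$, the inequalities $\alpha_i\leqslant h$ give $\Phi\geqslant1-\ln2$.

*Large deviations.* Suppose that $h<0.95$ or that some $|\alpha_i-\frac12|>\delta$. By (7) and Lemma 3, the right side of (10) exceeds $\Theta^-(I_1)+\Theta^+(I_2)+2$ by at least $\delta^2P/2-C\varepsilon P>0$. This contradicts (8), so we may exclude this case.

*Small deviations.* On the range $0.4\leqslant(b-z)/\ell\leqslant0.6$, which contains $x$ and $y$, put
$$\Psi(z)=P\psi\big(2(b-z)/\ell\big)-\tfrac65\omega((z,b)).$$
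For small $\varepsilon$ this function is convex, and (5) gives $\Psi\geqslant-\frac32\omega(W)$. Since $\Psi'$ changes sign at most once, the oriented integral satisfies
$$\Psi(x)+\int_x^y\mathbf 1_Z\Psi'\geqslant\min\Psi\geqslant-\tfrac32\omega(W).$$
The function $\rho+\Psi'$ is the lattice density with $b^*$ replaced by $b$. At an open step with $x<y$, all lattice points in $J$ are present. Together with Lemma 3, this gives
$$\Psi(x)+\nu-\rho(y-x)\geqslant-\tfrac32\omega(W)-O(D_J+D').$$
Here $D'=1+Pr_0(v+\lambda)$ at open steps. At other steps we take $D'=Pr_0$, which bounds the whole contribution of the core.

Also $|\omega(H)-\omega(W)|\leqslant C\varepsilon P\lambda$. Thus (7), (8) and (10) imply
$$2e+0.4\,\omega(W)+0.1\,\omega(I_2)+0.4P\big(\lambda+(\alpha_1-\tfrac12)^2\big)\leqslant C(D_J+D').$$
This is impossible if $u<-\frac12$. Otherwise put $\Delta=|u|+\lambda+|\alpha_1-\frac12|+|\alpha_2-\frac12|$. We obtain
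$$e+cP\Delta^2+0.3P\lambda\leqslant C(D_J+D'),\tag{11}$$
and $J$ lies within $C(\Delta+v)|F|$ of the centre of $F$.

The left side of (11) is at least $cP^{0.98}$ if $J$ meets a moat. It is at least $cP^{0.9}$ if $J$ leaves the inner half of the fine zone, at least $P^{0.85}$ if the epoch is not calm, and at least $cP^{0.6}$ if the step is not open. These cases are excluded in turn. The term $CPr_0(v+\lambda)$ is then absorbed on the left, up to $O(1)$, leaving $O(\log^2P)$ on the right. Hence the epoch is clean and
$$v\leqslant P^{-0.8},\qquad\lambda\leqslant P^{-0.9},\qquad\Delta\leqslant P^{-0.46}.$$

*The lattice case.* The level is now frozen, and $x,y$ lie well inside $Z$. Counting lattice points gives
$$\nu\geqslant\xi(y)-\lfloor\xi(x)\rfloor-1.$$
We write $\gtrsim$ and $\approx$ for relations that hold up to $O(P^{-1/4})$. With $\alpha'=|I_1|/|H|$,
$$\begin{aligned}
T(I_1)+T((y,b))&\geqslant2T(H)+M+4P(\alpha'-\tfrac12)^2,\\
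T(I_2)-T((y,b))&\approx\xi(x)-\xi(y)+\tfrac65\big(\omega(I_2)-\omega((y,b))\big).
\end{aligned}$$
Use (9) with $t-1=\mathrm{out}(H)+N(H)$, and apply (5) to $(y,b)$ and $H$. With braces denoting the fractional part, we get
$$G(I_1)+G(I_2)-\tfrac65\omega(I_2)\gtrsim2G(H)+1+\{\xi(x)\}+3P(\alpha'-\tfrac12)^2-\tfrac32\omega(H).\tag{12}$$

Let $\gamma=P(b^*-b)/|F|$ and $n=N([b,b^*))$. No point has been inserted outside $(a,b^*)$ since the opening, because the rest of that window lies in a moat. Applying (6) at the opening to $(a,b^*)$ therefore gives
$$G(H)\gtrsim\sigma+\omega(H)+\gamma-n.$$

Put $Y=G(I_2)-\frac65\omega(I_2)-\sigma-\beta$. By (8), $Y<1$. We claim that
$$2(\gamma-n)+\{\xi(x)\}\gtrsim Y.$$
If $n\geqslant1$, cleanness gives $\gamma\geqslant1.9n$, and the claim is immediate. If $n=0$, then $Y=\xi(x)-\mathrm{out}(I_2)+\gamma'$, where $0\leqslant\gamma'\approx2\gamma$. Since $Y<1$ and $\mathrm{out}(I_2)$ is an integer, $\xi(x)-\mathrm{out}(I_2)\leqslant\{\xi(x)\}$. This proves the claim.

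Substitution in (12) gives
$$G(I_1)\gtrsim\sigma-\beta+1+\tfrac12\omega(W)+3P(\alpha_1-\tfrac12)^2.$$
As $e=P^{-0.1}$, this contradicts (8). □

## 6. Asymptotic performance

THEOREM 2 For all sufficiently large $k$, the algorithm of Section 5 satisfies
$$t\leqslant\Big(\frac{k+2}2+O(k^{-1/200})\Big)\log_2\frac1{\ell_t}+O(k)$$
at every step $t$, for every sequence of deletions.

*Proof.* By (4) and (7), it suffices to show that $\sigma_t\geqslant-O(P)-P^{-1/200}\tau_t$.

*A chain of steps.* Let $H$ attain the minimum (6) that defines $\sigma_t$, at the opening if the level is frozen. If no point had yet been inserted outside $H$, then $\sigma_t\geqslant-\varepsilon P$. Otherwise $G(H)\geqslant\Theta_{t'}(H)$, where $t'$ is the last step at which this happened.

Repeating from $t'$, we obtain a chain $t_0<\dots<t_n=t$ with $\sigma_{t_0}\geqslant-\varepsilon P$. Link $i$ goes from $t_{i-1}$ to $t_i$. It has an interval $H_i$, a sign for which $\Theta(H_i)=\Theta^\pm(H_i)$, and corresponding values $\lambda_i,\alpha_i$, all measured at $t_{i-1}$. Every link changes the level by at least $-C\varepsilon P$.

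Call a link *wild* if the second minimum in (6) was used, or $\lambda_i>\delta$, or $|\alpha_i-\frac12|>\delta$. A wild link raises the level by at least $\delta^2P/200$.

Other links are *tame*, and last between $0.8$ and $1.01$ units of time. During a tame link, the end of the window from which $\lambda_i$ is measured moves by at most $\lambda_i\ell_{t_{i-1}}$, plus $P^{-0.8}\ell_{t_{i-1}}$ if $t_i$ is frozen. Meanwhile the window shrinks by at least $0.03\ell_{t_{i-1}}$ in each period of length $0.1$. That end is therefore the far end from time $\tau_{t_{i-1}}+0.21$ until $t_i$. In particular, $u\geqslant-\frac12$ at $t_i$.

*Changes of level.* Call link $i$ *settled* if links $i-2$, $i-1$ and $i$ are tame, and consider such a link. An epoch lasts at most $1.5$, and it ends about $0.5$ after a frozen step at the latest. So at $t_{i-1}$, either $v\leqslant P^{-0.8}$ or $v\leqslant C(\lambda_{i-1}+\lambda_{i-2})$. Hence
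$$e\leqslant e^0+C\varepsilon P([\lambda_{i-1}]+[\lambda_{i-2}]).$$

If the sign is $+$, there is no turn during the link, and $\omega$ is unchanged. In this case define $\zeta_i\geqslant0$ by $\omega(H_i)=\varepsilon P\zeta_i^2$.

If the sign is $-$, there is exactly one turn, found at a checkpoint $\tau$ with $\tau-0.2<\tau_{t_{i-1}}<\tau$. The new phase is $\tau_{t_{i-1}}+O(\lambda_i+\lambda_{i-1}+P^{-0.8})$. Thus the new value of $\omega(H_i)$ is at most
$$C\varepsilon P\big((\alpha_i-\tfrac12)^2+\lambda_i^2+\lambda_{i-1}^2+P^{-1.6}\big).$$
In this case put $\zeta_i=|u|+|\alpha_i-\frac12|$, with $u$ taken at $t_{i-1}$.

For either sign, with $\beta$ and $e^0$ taken at $t_{i-1}$,
$$\sigma_{t_i}-\sigma_{t_{i-1}}\geqslant\pm\beta-e^0+cP\zeta_i^2+\tfrac P{100}[\lambda_i]-C\varepsilon P\sum_{j=i-2}^i[\lambda_j]-P^{-1/2}.$$
Sum over the chain and put $d_i=\zeta_i+\lambda_i$. For small $\varepsilon$, the negative terms in $[\lambda_j]$ are absorbed by the positive ones, and each wild link pays for the unsettled links after it. We obtain
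$$\sigma_t\geqslant-O(P)+cP\,\#\{\text{wild links}\}+\sum_{\text{settled}}\big(\pm\beta-e^0+cPd_i^2-2P^{-1/2}\big).\tag{13}$$

*The frames along the chain.* Consider consecutive settled links with $d_i\leqslant d$, where $P^{-0.8}\leqslant d\leqslant P^{-0.06}$. Each starts at a step with $|u|\leqslant0.01$ and ends in the next epoch. Its sign is $+$ exactly when the far half is selected.

After the first two links, the estimates for $v$ and the new phase show that the ends of $F_{g+1}$ are within $Cd|F_g|$ of those of the selected half of $F_g$. Summing a geometric series, the ends of $F_{g+l}$ are within $Cd|F_g|$ of those of the dyadic subinterval of $F_g$ specified by the selections.

*Calm epochs.* Suppose that the $K$ links leading to epoch $g$ are settled, with $d_i\leqslant P^{-0.06}$. A point that is young at the start of epoch $g$ comes from an epoch $g-l$ with $l\geqslant1$ and $2^{-l-1}\geqslant q$. In the coordinates of that epoch, the centre of $F_g$ is within $CP^{-0.06}$ of an odd multiple of $2^{-l-1}$. The fine zone of epoch $g$ thus lies in a moat of epoch $g-l$. So epoch $g$ is calm.

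A link that is wild or has $d_i>P^{-0.06}$ contributes at least $cP^{0.88}$ to (13). Half of this pays for all the terms $e^0=P^{0.85}$ in the next $K+3$ links. At the cost of $O(P)$ at the start of the chain, we may therefore replace $e^0$ by $\min(e^0,\log^3P)$ in (13).

*Clean epochs.* A *stretch* is a maximal sequence of consecutive settled links with $d_i\leqslant P^{-0.48}$. We consider epochs of a stretch that are at least $4K$ links from its ends.

First, the core of epoch $g$ is reserved unless one of the epochs $g-K,\dots,g-1$ is bad. Epoch $g$ is calm and its predecessor lasted more than $0.1$, so we need only consider a point $z$ in its core. Suppose that $z$ was inserted in epoch $g-l$.

- If $l\leqslant m$, use the coordinates of that epoch. Then $z$ is within $O(r_0)$ of the centre of the selected interval of length $2^{-l}$. This centre is at distance at least $2^{-l-1}$ from $\frac12$, and at least $\frac13\min(s,2^{-l-1})$ from $s(\mathbb Z+\frac13)$. So $2^{-l-1}\leqslant2r_1$ if $z$ is in the fine zone, and $2^{-l-1}\leqslant6\mu s$ if $z$ is in a patch. Either way, epoch $g-l$ is bad.
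- If $m<l\leqslant K$, then $z$ is within $o(\mu s)$ of the selected interval of length $2^{-m}$. Again epoch $g-l$ is bad.
- If $l>K$, then $z$ is the old point of epoch $g-m$, which is therefore bad.

Second, epoch $g$ is clean unless one of the previous $2K$ epochs is bad. Let $V$ be the $3P^{-0.8}|F_g|$-neighbourhood of the far end of $F_g$. In the dyadic picture, this end is also an end of $F_{g-1}$. If it is an end of all the previous $K$ frames, then $V$ lay in a moat during those epochs and contains at most one point.

Otherwise it is an end of $F_{g-1},\dots,F_{g-j}$ and the centre of $F_{g-j-1}$, for some $1\leqslant j<K$. Then $V$ lies in the core of epoch $g-j-1$, which was reserved by the preceding argument, and $V$ has been in a moat ever since. Its points are therefore lattice points, with spacing $(1+o(1))2^j|F_g|/P\geqslant1.9|F_g|/P$.

*Summation.* Consider a stretch of $n'$ links, in which $B$ epochs other than the last $m$ are bad. At most $2KB+O(K)$ of its epochs are not clean. The transfers telescope, giving
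$$\sum\pm\beta\geqslant S\big(B-m-O(\mu)n'\big).$$
Since $S=2K\log^3P$, the stretch contributes at least
$$-O(\log^5P)-O(\mu\log^4P+P^{-0.1})\,n'$$
to (13).

Each link that is wild or has $d_i>P^{-0.48}$ still contributes at least $cP^{0.04}$. This pays for its own transfer and allowance, and for the term $O(\log^5P)$ of the following stretch. Finally, there are at most $1.25\tau_t$ tame links. Hence $\sigma_t\geqslant-O(P)-P^{-1/200}\tau_t$. □

COROLLARY 1 For odd $k$,
$$\frac k2+1-O(k^{-1})\leqslant\mathcal E_k\leqslant\frac k2+1+O(k^{-1/200}).$$
The difference $\mathcal E_k-1/\log_2(1/\theta_k)$ is zero for $k=1,3$, is positive for every odd $k\geqslant5$, and tends to zero as $k\to\infty$.

*Proof.* Write $\theta_k=\exp(-\eta)$, so that $\eta=O(1/k)$. Equation (2) reads $M\eta/2=\ln2+\ln\cosh(\eta/2)$. Hence $(\ln2)/\eta\geqslant M/2-\eta/8$, which gives the lower bound. The rest follows from Lemma 1 and Theorems 1 and 2. □
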